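# High-dimensional influence on variable screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional influence measure (HIM) of Zhao, Leng, Li and Wang records how far the marginal correlations move when an observation is deleted. It is intended as a proxy for influence on variable screening. We ask how many screened variables a deletion actually replaces, and whether HIM finds the observations that replace the most. Suppose that $d$ of $p$ correlated Gaussian predictors are retained from a sample of size $n$, and let $\nu\sim d\{2\log(p/d)/n\}^{1/2}$. We show that one observation replaces of order $\nu$ variables, and that HIM determines this number to first order, simultaneously for all observations and all small groups. We then find, with its exact constant, the smallest number of deletions that replaces $k$ variables. Deleting in decreasing order of HIM attains this minimum asymptotically if and only if $k=o(\nu^2)$. Beyond this point, observations act jointly in a way that even the group version of HIM misses. The customary screening size $n/\log n$ lies at the transition.

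## 1. Introduction

Case deletion judges an observation by what happens to an analysis when the observation is left out. Cook [3] applied this principle to the least squares estimate. For regressions with many more predictors than observations, Zhao, Leng, Li and Wang [16] applied it to the marginal correlations. They obtained the high-dimensional influence measure (HIM) and its $\chi^2(1)$ null limit.

Their reason for this choice is that marginal correlations drive the later steps of an analysis. The most direct example is sure independence screening (SIS) [5], which retains the $d$ predictors most correlated with the response. They supported the link by simulation, and suggested deleting groups as a way to expose observations that hide one another.

The link is not automatic. HIM averages over all $p$ correlations, whereas the screened set changes only through the few that lie near the cutoff. This leads to our question. *How many screened variables does a deletion replace, and does HIM point to the observations that replace the most?*

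Several lines of work are related. HIM was extended to detect multiple contaminated points in [17]. The number of changes in a selected model after one deletion was proposed as a diagnostic in [13, 15]. For penalized regression with $p\asymp n$, this number was bounded in [1], and the bound was recently improved to $n^{1/2}$ up to logarithmic factors [11]. The limiting distribution of single-deletion effects on smooth M-estimators is given in [4]. For groups, [2, 7, 9, 12] study how to compute or approximate the subset with the greatest influence on a scalar estimate. We know of no earlier result that relates HIM quantitatively to the screened set, or that determines the smallest group able to change a given part of that set.

Our first contribution converts HIM into a count. A deleted group with HIM equal to $\mathcal D$ replaces about
$$d\,\big[2\Phi\big(\{n\mathcal D\log(p/d)/2\}^{1/2}\big)-1\big]$$
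of the screened variables. The approximation holds simultaneously over all groups up to a size that we identify sharply.

Our second and main contribution is an asymptotically exact formula for the size of the smallest group that replaces $k$ variables. It shows a phase transition at $k\asymp\nu^2$. Below the transition, the largest effect of $m$ deletions grows like $\{m\log(n/m)\}^{1/2}$, and HIM finds an optimal group. Above it, the effect grows like $\{m\log(n/m)\}^{2/3}$, and HIM can overstate the number of deletions needed by a power of $n$.

Our third contribution is the tool behind this formula. It gives the number of observations needed to steer a Gaussian cross-product sum close to an arbitrary set, in any dimension.

Section 2 presents the results on screening, Section 3 the result for general sets, and Section 4 some remaining questions. The proofs are in the Appendix.

## 2. Influence on the screened set

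### 2.1. Linear models, screening and HIM

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be i.i.d. observations from
$$Y_i=\beta_0+\mathbf X_i^\top\boldsymbol\beta+\varepsilon_i,\qquad \mathbf X_i\in\mathbb R^p .$$
Write $\hat\rho_j$ for the Pearson correlation of the response and the $j$th predictor. Write $\hat\rho_j^{(I)}$ for the same quantity after a group $I\subset\{1,\dots,n\}$ is deleted, with means and variances recomputed. The group version of HIM is
$$\mathcal D_I=\frac1p\sum_{j=1}^p\big(\hat\rho_j-\hat\rho_j^{(I)}\big)^2,$$
and $\mathcal D_i=\mathcal D_{\{i\}}$ is the measure of [16].

Let $\hat M$ and $\hat M^{(I)}$ index the $d$ largest values of $|\hat\rho_j|$ and of $|\hat\rho_j^{(I)}|$. The number of variables replaced is
$$N_I=|\hat M\setminus\hat M^{(I)}|=|\hat M^{(I)}\setminus\hat M| .$$
Let $I_m$ consist of the $m$ observations with the largest $\mathcal D_i$. For a target $k$, we compare
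$$m^*=\min\{|I|:N_I\ge k\}\qquad\text{with}\qquad m^{\rm HIM}=\min\{m:N_{I_m}\ge k\}.$$

All these quantities are invariant to location and scale, so we take every variable to have mean zero and variance one. We impose the following conditions, in which $c$ and $C$ are positive constants.

**(C.1)** The predictor $\mathbf X_i\sim N(0,\boldsymbol\Sigma)$ and the noise $\varepsilon_i\sim N(0,\sigma^2)$ are independent, $\sigma^2\ge c$, and $\|\boldsymbol\beta\|_1\le C$.

**(C.2)** $\lambda_{\min}(\boldsymbol\Sigma)\ge c$ and $\max_j\sum_l|\Sigma_{jl}|\le C$.

**(C.3)** $cn\le p\le n^C$, $n^{1/2+c}\le d\le n$, and $p/d\to\infty$.

Conditions (C.1) and (C.2) allow autoregressive, banded and block designs with strong sparse signals. They include the uncontaminated simulation model of [16]. Condition (C.3) allows both screening sizes proposed in [5], namely $n-1$ and $n/\log n$. The data are not contaminated, so the influence studied here is present in an ordinary sample.

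Throughout, we use the notation
$$t=\Phi^{-1}\Big(1-\frac d{2p}\Big),\qquad \nu=\frac{dt}{n^{1/2}},\qquad h(m)=m\log\frac nm,\qquad \Psi(a)=2\Phi(a/2)-1 .$$
Note that $t^2\sim2\log(p/d)$.

### 2.2. What HIM measures

Define the count predicted by HIM as
$$\hat N_I=d\,\Psi\{t(n\mathcal D_I)^{1/2}\}.$$
The function $\Psi$ is familiar from the Hüsler–Reiss limit for highly correlated normal extremes [8].

**Theorem 1.** *Assume (C.1)–(C.3), and let $m_0\le n/3$ satisfy $h(m_0)=O(n/t^2)$. For $1\le m\le m_0$, let $\mathcal A_m$ be a nonempty family of groups of size $m$, which may depend on the responses. For every $\eta>0$ there is a constant $C_\eta$ such that, with probability tending to one,*
$$|N_I-\hat N_I|\le\eta\,(\hat N_I+\nu m^{1/2})+C_\eta\log|\mathcal A_m|\qquad\text{for all } m\le m_0,\ I\in\mathcal A_m .\tag{2.1}$$

Two choices of family are of particular interest. Taking all single observations gives, uniformly in $i$,
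$$(2\pi)^{1/2}N_{\{i\}}/\nu=\{1+o_P(1)\}\,n\mathcal D_i^{1/2}+o_P(1).$$
Thus the statistic $n^2\mathcal D_i$ of [16] is, up to a known factor, the square of the number of variables replaced. In particular, $2\pi N_{\{i\}}^2/\nu^2\to\chi^2(1)$ in distribution. Neither $\boldsymbol\Sigma$ nor $\boldsymbol\beta$ enters the conversion.

Taking all groups of size $m$ gives $\log|\mathcal A_m|\le2h(m)$, while the largest $\hat N_I$ is of order $\nu h(m)^{1/2}$. The error in (2.1) is therefore negligible on this scale when $h(m)=o(\nu^2)$, even for groups chosen after seeing all the data.

### 2.3. The smallest influential group

The answer for $m^*$ depends on two parameters,
$$f=k/d\qquad\text{and}\qquad\kappa=k/\nu^2 .$$
To state it, let $\mu_f(dx)=e^{-fx}dx$ on $\mathbb R$, and for $\alpha>0$ and $b\in\mathbb R$ put
$$q_{\alpha,b}(x)=\Phi\{\operatorname{sgn}(x)(b-x)/\alpha\}.$$
Call $q:\mathbb R\to[0,1]$ *feasible* if $\int_0^\infty q\,d\mu_f\ge1$ and $\int_{-\infty}^0q\,d\mu_f\ge1$. Let $\operatorname{kl}(q,q')$ be the Kullback–Leibler divergence of Bernoulli$(q)$ from Bernoulli$(q')$, and define
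$$\mathcal J_f(\alpha)=\inf_{b\in\mathbb R,\ q\text{ feasible}}\int\operatorname{kl}(q,q_{\alpha,b})\,d\mu_f,\qquad \mathcal H(\kappa,f)=\inf_{\alpha>0}\Big\{\frac{\kappa\alpha^2}2+\mathcal J_f(\alpha)\Big\}.\tag{2.2}$$
Finally, let $\alpha_f=2f^{-1}\Phi^{-1}\{(1+f)/2\}$, so that $\Psi(f\alpha_f)=f$.

In (2.2), $x$ is the rescaled signed distance of a variable from the cutoff, and $\mu_f$ describes how these distances are spread. A deletion adds noise of size $\alpha$ and moves the cutoff to $b$. A variable at $x$ then changes status with probability $q_{\alpha,b}(x)$. The term $\kappa\alpha^2/2$ is the cost of finding a group with large responses, which is what HIM sees. The term $\mathcal J_f(\alpha)$ is the cost of finding a group whose predictors push the borderline variables in the required directions.

**Theorem 2.** *Assume (C.1)–(C.3), $k\le(1-c)d$ and $k/(\nu\log n)\to\infty$. Then $m^*\le m^{\rm HIM}=o_P(n)$, and the following hold.*

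1. *$h(m^{\rm HIM})=\{1+o_P(1)\}\,k\kappa\alpha_f^2/2$.*
2. *If $\kappa\to0$, then $m^*/m^{\rm HIM}\to1$ in probability.*
3. *If $\kappa\ge\kappa_0$ for a constant $\kappa_0>0$, then $h(m^*)=\{1+o_P(1)\}\,k\,\mathcal H(\kappa,f)$.*

### 2.4. A comparison of the two deletion rules

To compare parts 1 and 3, put $D_b(x)=\{\operatorname{sgn}(x)(x-b)\}_+$ and
$$V_f=\min_b\int_{-x_-}^{x_+}D_b^2\,d\mu_f,\qquad x_+=-\frac{\log(1-f)}f,\quad x_-=\frac{\log(1+f)}f .$$

**Proposition 1.** *The following hold uniformly in $0<f\le1-c$.*

1. *For each $\kappa_0>0$ there is $\delta>0$ such that $\mathcal H(\kappa,f)\le(1-\delta)\kappa\alpha_f^2/2$ for all $\kappa\ge\kappa_0$.*
2. *$\mathcal H(\kappa,f)\sim(\kappa V_f)^{1/2}$ as $\kappa\to\infty$.*

Since $m^*/m^{\rm HIM}\le h(m^*)/h(m^{\rm HIM})$, we conclude that, under the conditions of Theorem 2,
$$m^*/m^{\rm HIM}\to1\ \text{in probability}\quad\Longleftrightarrow\quad k=o(\nu^2).$$

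As $f\to0$, we have $\alpha_f^2\to2\pi$ and $V_f\to2/3$. For $k=o(d)$ the two phases are therefore, in probability,
$$h(m^*)\sim\begin{cases}\pi k^2/\nu^2,&k\ll\nu^2,\\[2pt] (2/3)^{1/2}\,k^{3/2}/\nu,&k\gg\nu^2 .\end{cases}$$

The group version of HIM does not repair the failure. By Lemma 2 below, every group of size $m^*$ has $\hat N_I=O\{\nu h(m^*)^{1/2}\}$. When $\kappa\to\infty$ this is $O(k\kappa^{-1/4})=o(k)$, although one such group replaces at least $k$ variables.

As an example, let $p=n^\gamma$ with $\gamma>1$, and suppose that half of the screened set is to be replaced. In each of the following cases, $m^{\rm HIM}$ is of order $n/(\log n\,\log\log n)$.

| Screening size $d$ | Limit of $\kappa$ | Smallest group |
|---|---|---|
| $n-1$ | $0$ | $m^*/m^{\rm HIM}\to1$ |
| $n/\log n$ | $1/\{4(\gamma-1)\}$ | $m^*/m^{\rm HIM}$ stays away from $0$ and $1$ |
| $n^\theta$, $1/2<\theta<1$ | $\infty$ | $m^*=n^{(1+\theta)/2+o(1)}$ |

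## 3. Extension to general targets

To first order, deleting $I$ shifts the marginal correlations by a multiple of $\sum_{i\in I}Y_i\mathbf X_i$. Part 3 of Theorem 2 rests on a result about such sums that is not specific to screening.

Let $(Y_i,\mathbf G_i)$, $i\le n$, be i.i.d. standard normal vectors in $\mathbb R\times\mathbb R^r$. For a Borel set $A\subset\mathbb R^r$ and $\mathbf Z\sim N(0,\mathbf I_r)$, define
$$\mathcal I(A)=\inf_{Q>0}\big\{Q/2-\log P(Q^{1/2}\mathbf Z\in A)\big\}.$$
Both $r$ and $A$ may depend on $n$ in any way.

**Proposition 2.** *Let $m\to\infty$ with $m=o(n)$, put $H=h(m)$, and fix $\eta\in(0,1)$.*

1. *If $\mathcal I(A)\ge(1+\eta)H$, then with probability tending to one, no group with $1\le|I|\le m$ has $\sum_{i\in I}Y_i\mathbf G_i\in A$.*
2. *If $\mathcal I(A)\le(1-\eta)H$, then*
$$\min_{|I|\le m}\operatorname{dist}\Big(\sum_{i\in I}Y_i\mathbf G_i,\ A\Big)=o_P\big[\{H(r+H)\}^{1/2}\big].$$

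The largest of these sums has norm of order $\{H(r+H)\}^{1/2}$, so the error in part 2 is relatively small.

Part 1 is a union bound, and part 2 shows that this bound is attained. Its proof selects observations in stages, so that their partial sums imitate Brownian motion conditioned to end in $A$. The conditioned process and its entropy identity are due to Föllmer [6]; see also [10]. Stagewise selection from independent pools resembles the successive encoding of sparse regression codes [14]. Here the responses also serve as the clock of the process, which produces the term $Q/2$.

## 4. Conclusion

For one observation or a small group, HIM measures influence on screening exactly to first order. For larger groups it sees only the first of the two terms in (2.2), and the second starts to matter at $k\asymp\nu^2$.

Three limitations should be noted. First, the proofs use normality and the weak dependence in (C.2), so factor designs are not covered. Second, the results are asymptotic and we report no simulations. Convergence may be slow, because $\log(n/m)$ can be of order $\log\log n$ or smaller. Third, we prove that an optimal group exists, but we do not study the cost of computing it.

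## Appendix

We first show that a deletion adds an independent Gaussian vector to the screening statistics. A concentration inequality for counts then gives Theorem 1 and the first two parts of Theorem 2. For the third part, we restrict attention to variables near the cutoff, reduce to the setting of Proposition 2, and evaluate $\mathcal I$ by the method of types.

Unless stated otherwise, bounds on random quantities hold with probability tending to one, uniformly over the groups considered. Constants may change from line to line.

### A.1. Preliminaries

**Lemma 1.** *Let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_p)$ be a normal vector with blocks $\zeta_j$ in $\mathbb R$ or $\mathbb R^2$, with any mean, and with covariance eigenvalues in $[c,C]$. For Borel sets $A_j$, let $K=\#\{j:\zeta_j\in A_j\}$. For $z\ge1$, with probability at least $1-4e^{-z}$,*
$$|K^{1/2}-(EK)^{1/2}|\le C'z^{1/2},$$
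*where $C'$ depends only on $c$ and $C$.*

*Proof.* Write $\boldsymbol\zeta=\boldsymbol\zeta^0+c^{1/2}\mathbf Z$, with independent normal summands and $\mathbf Z$ standard. Put $g_j(x)=P(x+c^{1/2}Z_j\in A_j)$. Differentiating the normal density and applying the Cauchy–Schwarz inequality gives $\|\nabla g_j\|^2\le g_j/c$.

Hence, for $\Lambda=\sum_jg_j(\zeta_j^0)$, the function $\Lambda^{1/2}$ is $(4c)^{-1/2}$-Lipschitz in $\boldsymbol\zeta^0$. Since $E\Lambda=EK$, Gaussian concentration gives $|\Lambda^{1/2}-(EK)^{1/2}|\le C'z^{1/2}$ outside an event of probability $2e^{-z}$. Given $\boldsymbol\zeta^0$, the indicators are independent, and Bernstein's inequality gives the same bound for $|K^{1/2}-\Lambda^{1/2}|$. ∎

Let $\mathbf Y$ be the response vector and $\boldsymbol\rho=\boldsymbol{\Sigma\beta}$. Write the design matrix as $\mathbf X=\mathbf Y\boldsymbol\rho^\top+\mathbf E$. The rows of $\mathbf E$ are independent of $\mathbf Y$ and are i.i.d. $N(0,\boldsymbol\Gamma)$, where $\boldsymbol\Gamma=\boldsymbol\Sigma-\boldsymbol{\rho\rho}^\top\succeq\sigma^2\boldsymbol\Sigma$. By (C.1) and (C.2), $\|\boldsymbol\rho\|_1\le C$. Also, $\boldsymbol\Gamma$ has eigenvalues in $[c,C]$ and bounded absolute row sums.

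Let $\mathbf Y_I$ equal $\mathbf Y$ on $I$ and zero elsewhere. Let $\tilde{\mathbf Y}^{(I)}$ be the centered response vector of the reduced sample, padded with zeros on $I$, and let $S^{(I)}=\|\tilde{\mathbf Y}^{(I)}\|^2$. Let $n(s_j^{(I)})^2$ be the residual sum of squares when the $j$th predictor is regressed on an intercept and the response in the reduced sample. We drop the superscript when $I=\emptyset$. Define
$$\mathbf T=\frac{\mathbf X^\top\tilde{\mathbf Y}}{S^{1/2}},\qquad \mathbf v_I=S^{1/2}\Big(\frac{\tilde{\mathbf Y}^{(I)}}{S^{(I)}}-\frac{\tilde{\mathbf Y}}S\Big),\qquad U_j^{(I)}=\frac{T_j+(\mathbf E^\top\mathbf v_I)_j}{s_j^{(I)}} .$$

The vector $\mathbf v_I$ is orthogonal to $\mathbf 1$ and $\mathbf Y$. The numerator of $U_j^{(I)}$ is thus $S^{1/2}$ times the slope in the regression just described. It follows that $\hat M^{(I)}$ indexes the $d$ largest $|U_j^{(I)}|$.

Given $\mathbf Y$, the three vectors
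$$\mathbf T\sim N(S^{1/2}\boldsymbol\rho,\boldsymbol\Gamma),\qquad \mathbf E^\top\mathbf v_I\sim N(0,\|\mathbf v_I\|^2\boldsymbol\Gamma),\qquad (s_j^{(I)})_{j\le p}\tag{A.1}$$
are independent, because they depend on projections of $\mathbf E$ onto mutually orthogonal subspaces of $\mathbb R^n$.

Let $m_0$ be as in Theorem 1. Then $m_0=o(n/t^2)$. Uniformly for $1\le m\le m_0$, we have $h(m)\ge\max(m,\log n)$ and $h(m)/n=o\{(m/n)^{1/2}\}$.

**Lemma 2.** *With probability tending to one, the following hold for all $I$ with $1\le m=|I|\le m_0$.*

(a) *$\|\mathbf Y_I\|^2\le Ch(m)$ and $\|\mathbf v_I+n^{-1/2}\mathbf Y_I\|\le Ch(m)/n$.*

(b) *$|(n\mathcal D_I)^{1/2}-\|\mathbf v_I\||\le Ch(m)/n$.*

(c) *For all $j$, $s_j^2/\Gamma_{jj}=1+O\{(\log n/n)^{1/2}\}$. For all but at most $\log n$ indices $j$, $1\le s_j/s_j^{(I)}\le1+C(m+\log n)/n$.*

*Proof.* There are at most $e^{2h(m)}$ groups of size $m$, and $p+1\le e^{Ch(m)}$. By a union bound, every column of $(\mathbf X,\mathbf Y)$ has sum of squares at most $Ch(m)$ over every such group. Each column also has mean $O\{(\log n/n)^{1/2}\}$ and centered sum of squares $n+O\{(n\log n)^{1/2}\}$. Deleting $I$ therefore changes its mean by $O\{h(m)/n\}$ and its centered sum of squares by $O\{h(m)\}$. Substituting these bounds into $\mathbf v_I$, separately on $I$ and off $I$, gives (a).

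For (b), let $S_j$ be the centered sum of squares of the $j$th predictor. Then
$$S_j^{1/2}(\hat\rho_j^{(I)}-\hat\rho_j)=\theta_j(\mathbf E^\top\mathbf v_I)_j+(\theta_j-1)T_j,\qquad \theta_j^2=\frac{S_jS^{(I)}}{S_j^{(I)}S}=1+O\{h(m)/n\}.$$
We have $\|\mathbf T\|^2\le Cp$ and $\operatorname{tr}\boldsymbol\Gamma=p-O(1)$. Gaussian concentration and a union bound give $\|\mathbf E^\top\mathbf v_I\|=\|\mathbf v_I\|\,[p^{1/2}+O\{h(m)^{1/2}\}]$. Since $\|\mathbf v_I\|^2\le Ch(m)/n$ and $p\ge cn$, (b) follows.

The first statement in (c) is a chi-square bound. For the second, note that $n\{s_j^2-(s_j^{(I)})^2\}$ is the squared norm of the $j$th column of $\mathbf E$ under a projection of rank $m$ determined by $\mathbf Y$ and $I$. Its sum over a set $J$ of $\lceil\log n\rceil$ indices is stochastically at most $C\chi^2(m|J|)$. A union bound over at most $n^mp^{|J|}$ pairs $(I,J)$ bounds all these sums by $C|J|(m+\log n)$. Hence fewer than $|J|$ terms can exceed $C(m+\log n)$. ∎

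We also use two elementary facts. Write $\ell(u)=t(|u|-t)$.

**(F1)** Given $\mathbf Y$ with $S\le2n$, let $\zeta_j=\sigma_jT_j/\Gamma_{jj}^{1/2}$, with fixed numbers $\sigma_j=1+o(t^{-2})$ uniformly in $j$. Then the densities of the $\ell(\zeta_j)$ sum to $d\{e^{-x}+o(1)\}$, uniformly for bounded $x$. They sum to at most $Cd(1+e^{-x})$ for all $x$. The same holds if $o(d)$ indices are omitted.

Indeed, since $\|\boldsymbol\rho\|_1\le C$, only $O(n^{1/2}t^2)=o(d)$ of the means exceed $t^{-2}$ in absolute value, and those terms have bounded densities. For the other terms, use $2p\phi(t+x/t)/t\sim d\exp\{-x-x^2/(2t^2)\}$.

**(F2)** For any level $u$, let $M'=\{j:|U_j^{(I)}|>u\}$. Then $N_I$ lies between $|\hat M\setminus M'|$ and $|M'\setminus\hat M|$. This holds because $M'$ and $\hat M^{(I)}$ are nested and $|\hat M^{(I)}|=|\hat M|$.

### A.2. Proof of Theorem 1

*Step 1. Crossings of fixed levels.* Fix $I\in\mathcal A_m$. Put $a=t\|\mathbf v_I\|$, which is bounded by Lemma 2(a), and put $W_j=T_j/s_j^{(I)}$. For $x,x'\in[-1,1]\cap n^{-1}\mathbb Z$, define
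$$K_1(x,x')=\#\{j:\ell(W_j)>x,\ \ell(U_j^{(I)})\le x'+a^2/2\},$$
$$K_2(x,x')=\#\{j:\ell(W_j)\le x,\ \ell(U_j^{(I)})>x'+a^2/2\}.$$
By (A.1), Lemma 1 applies conditionally on $\mathbf Y$ and $(s_j^{(I)})_j$. Take $z=\log|\mathcal A_m|+5\log n$. Its conclusion then holds simultaneously for all $m$, $I$, $x$ and $x'$.

*Step 2. The conditional means.* By Lemma 2(c), $\sigma_j=\Gamma_{jj}^{1/2}/s_j^{(I)}$ equals $1+o(t^{-2})$ for all but $\log n$ indices. The exceptions contribute at most $\log n$ to each mean.

For the other indices, $\ell(U_j^{(I)})=\ell(W_j)+a\sigma_jZ_j$ unless $U_j^{(I)}$ and $W_j$ have opposite signs. Here $Z_j$ is standard normal and independent of $W_j$. A sign change affects a count only if $|U_j^{(I)}|>t/2$. The expected number of such changes is at most $2p\exp(-ct^4/a^2)=o(da)$, because $p/d\le e^{t^2}$.

For standard normal $Z$,
$$\int_0^\infty\Phi(a/2-u/a)e^{-u}du=E(1-e^{aZ-a^2/2})_+=\Psi(a),$$
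$$\int_{-\infty}^0\Phi(u/a-a/2)e^{-u}du=E(e^{aZ-a^2/2}-1)_+=\Psi(a).$$
First take $x=x'$. Apply (F1) and dominated convergence after rescaling $u$ by $a$, and then use (F1) again to move $x$. Both conditional means equal
$$de^{-x'}\Psi(a)+o(da)+O(d|x-x'|+\log n).$$

*Step 3. The random cutoff.* By Lemma 1 and (F1), $\hat M=\{j:\ell(U_j)>\hat x\}$ with $\hat x=o(1)$. By Lemma 2(c), there are grid points $x'\le\hat x\le x$ with $x-x'=O\{t^2(m+\log n)/n\}$ such that, apart from $\log n$ indices,
$$\{j:\ell(W_j)>x\}\subset\hat M\subset\{j:\ell(W_j)>x'\}.$$
Since $m=o(n/t^2)$, we have $d(x-x')+\log n=o(\nu m^{1/2})$. Use (F2) with $M'=\{j:\ell(U_j^{(I)})>x'+a^2/2\}$. Steps 1 and 2 give
$$|N_I-d\Psi(a)|\le o(da+\nu m^{1/2})+C\{(da+\nu m^{1/2})z\}^{1/2}+Cz .$$
Finally, $\Psi(a)\asymp a$ for bounded $a$, and Lemma 2(b) gives $\hat N_I=d\Psi(a)+o(\nu m^{1/2})$. The inequality of arithmetic and geometric means now yields (2.1). ∎

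### A.3. Proof of Proposition 1

On the stated range of $f$, both $\alpha_f$ and $V_f$ are bounded away from zero and infinity.

Put $b_f=f\alpha_f^2/2$. The two integrals in Step 2 above show that $q_{\alpha_f,b_f}$ is feasible, so $\mathcal J_f(\alpha_f)=0$. Now use the same $q$ and $b_f$ with $\alpha=(1-\epsilon)\alpha_f$, where $0<\epsilon\le0.1$. The bound $\operatorname{kl}(q,q')\le(q-q')^2/\{q'(1-q')\}$ shows that the integrand in (2.2) is at most $C\epsilon^2e^{-cx^2}$. Thus
$$\mathcal H(\kappa,f)\le(1-\epsilon)^2\kappa\alpha_f^2/2+C\epsilon^2,$$
and a small $\epsilon$ gives part 1.

For part 2, we use $\operatorname{kl}(q,q')\ge q\theta-q'e^\theta$, valid for every $\theta$, together with $q_{\alpha,b}\le\exp\{-D_b^2/(2\alpha^2)\}$. For $0<\eta<1$ these give
$$\operatorname{kl}(q,q_{\alpha,b})\ge(1-\eta)\frac{qD_b^2}{2\alpha^2}-\exp\Big(-\frac{\eta D_b^2}{2\alpha^2}\Big).\tag{A.2}$$

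Let $\alpha$ be bounded. On a half-line where $xb\le0$ we have $D_b=|x|+|b|$, so the last term has bounded $\mu_f$-integral there for every $b$. If $b$ is also bounded, its integral over $\mathbb R$ is bounded.

Integrate (A.2) over that half-line when $b^2>V_f$, and over $\mathbb R$ otherwise. In the latter case, note that $D_b$ is nondecreasing in $|x|$ on each half-line. The feasible $q$ minimizing $\int qD_b^2d\mu_f$ is therefore the indicator of $[-x_-,x_+]$. In both cases we obtain the lower bound in
$$(1-\eta)\frac{V_f}{2\alpha^2}-C_\eta\le\mathcal J_f(\alpha)\le(1+\eta)\frac{V_f}{2\alpha^2}+C_\eta .\tag{A.3}$$
It extends to all $\alpha$ after enlarging $C_\eta$.

For the upper bound, take the $b$ that attains $V_f$, with $q=1$ on $[-x_-,x_+]$ and $q=q_{\alpha,b}$ elsewhere. Then use $-\log\Phi(-u)\le(1+\eta)u_+^2/2+C_\eta$. Adding $\kappa\alpha^2/2$ to (A.3) and minimizing over $\alpha$ proves part 2. ∎

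For later use, (A.3) also shows that, when $\kappa\ge\kappa_0$,
$$\alpha^{-2}\le C\{\kappa\alpha^2/2+\mathcal J_f(\alpha)\}\quad\text{for all }\alpha>0,\qquad\mathcal H(\kappa,f)\asymp\kappa^{1/2}.\tag{A.4}$$

### A.4. Proof of Proposition 2

*Step 1. The union bound.* Given the responses, $\sum_{i\in I}Y_i\mathbf G_i$ has the law of $Q^{1/2}\mathbf Z$, where $Q=\sum_{i\in I}Y_i^2\sim\chi^2(|I|)$. For $0<\epsilon<1$,
$$P(Q^{1/2}\mathbf Z\in A\mid Q)\le\min\{1,e^{Q/2-\mathcal I(A)}\}\le e^{(1-\epsilon)\{Q/2-\mathcal I(A)\}} .$$
The expected number of groups in part 1 is therefore at most $(en/m)^m\epsilon^{-m/2}e^{-(1-\epsilon)(1+\eta)H}$. Since $m=o(H)$, this tends to zero for small fixed $\epsilon$.

*Step 2. The conditioned process.* For part 2, choose $Q$ such that $Q/2+R\le(1-\eta/2)H$, where $R=-\log P(Q^{1/2}\mathbf Z\in A)$. Concentration of $\|\mathbf Z\|$ gives
$$\operatorname{dist}(0,A)\le Q^{1/2}\{r^{1/2}+(2H)^{1/2}+1\}.$$
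The empty group thus suffices if $Q=o(H)$. By passing to subsequences, we may assume $Q\asymp H$.

Let $(\omega_s)_{s\le Q}$ be Brownian motion in $\mathbb R^r$ conditioned on $\omega_Q\in A$. Put
$$g(s,x)=P\{x+(Q-s)^{1/2}\mathbf Z\in A\},\qquad u_s=\nabla\log g(s,\omega_s).$$
By Girsanov's theorem, $B_s=\omega_s-\int_0^su$ is a Brownian motion. Itô's formula gives, for $s<Q$,
$$\int_0^su^\top dB+\frac12\int_0^s\|u\|^2=R+\log g(s,\omega_s)\le R .$$
Hence $E\int_0^Q\|u\|^2\le2R$ and $\frac12\int_0^Q\|u\|^2\le R+O_P(H^{1/2})$. Moreover, $u$ is a martingale on $[0,Q)$, because $\nabla g(s,\omega_s)$ is a martingale before conditioning.

*Step 3. Discretization.* Fix a large integer $K$, and put $\delta=Q/K^2$ and $Q'=Q-Q/K$. Let $\bar u_s=u_{l\delta}$ for $l\delta\le s<(l+1)\delta$. Since $E\|u_s\|^2$ is nondecreasing, $E\|u_{Q'}\|^2\le2RK/Q$. Orthogonality of martingale increments then gives
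$$E\int_0^{Q'}\|u-\bar u\|^2\le\delta E\|u_{Q'}\|^2\le2R/K .$$

Let $\mathbf Z_l=\delta^{-1/2}(B_{(l+1)\delta}-B_{l\delta})$ and
$$\bar\omega=\sum_{0\le l<K^2-K}(\delta^{1/2}\mathbf Z_l+\delta u_{l\delta}).$$
The difference $\omega_Q-\bar\omega$ is the sum of $B_Q-B_{Q'}$, $\int_{Q'}^Qu$ and $\int_0^{Q'}(u-\bar u)$. Therefore
$$E\operatorname{dist}(\bar\omega,A)^2\le CH(r+H)/K.\tag{A.5}$$
By Markov's inequality we also have, with probability at least $1-C_\eta/K-o(1)$,
$$\sum_l\delta(1+\|u_{l\delta}\|^2)\le2(1-\eta/4)H.\tag{A.6}$$

*Step 4. Selecting the observations.* Split the sample into $K^2$ pools of nearly equal size. We construct a copy of the sequence $(u_{l\delta},\mathbf Z_l)_l$, using one pool at each stage.

At stage $l$, draw $u=u_{l\delta}$ from its conditional law given the earlier terms, using auxiliary randomness. Write $u=\|u\|\mathbf e$ with $\mathbf e$ a unit vector. Suppose that $\|u\|^2\le2H/\delta$. This holds under (A.6), and it makes $\|u\|$ bounded for fixed $K$. Put
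$$\varrho^2=2(1-\eta/8)\log(n/m),\qquad m_l=\lceil\delta(1+\|u\|^2)/\varrho^2\rceil\asymp m .$$

Call an observation in the pool *suitable* if $(Y_i,\mathbf e^\top\mathbf G_i)$ is within distance one of the point $\varrho(1+\|u\|^2)^{-1/2}(1,\|u\|)$. The number of suitable observations is binomial, with mean at least $cnK^{-2}e^{-(\varrho+1)^2/2}\gg m$. With probability tending to one we can therefore let $I(l)$ consist of the first $m_l$ of them. Then
$$\sum_{i\in I(l)}Y_i^2=\{1+o(1)\}\delta,\qquad\sum_{i\in I(l)}Y_i\,\mathbf e^\top\mathbf G_i=\delta\|u\|+o(H).$$

The selection does not use the components of the $\mathbf G_i$ orthogonal to $\mathbf e$. Hence the projection of
$$\Big(\sum_{i\in I(l)}Y_i^2\Big)^{-1/2}\sum_{i\in I(l)}Y_i\mathbf G_i$$
on $\mathbf e^\perp$ is conditionally standard normal. Define $\mathbf Z_l$ by adding to it an independent standard normal component along $\mathbf e$. If $\|u\|$ is too large, or the pool has too few suitable observations, draw $\mathbf Z_l$ independently instead. The constructed sequence then has exactly the required law.

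Under (A.6), when every stage succeeds, the union $I$ of the selected groups satisfies
$$|I|\le K^2+\frac{1-\eta/4}{1-\eta/8}\,m\le m,\qquad\Big\|\sum_{i\in I}Y_i\mathbf G_i-\bar\omega\Big\|=o_P\big[\{H(r+H)\}^{1/2}\big].$$
Apply (A.5), letting first $n\to\infty$ and then $K\to\infty$. ∎

### A.5. Proof of Theorem 2, parts 1 and 2

Put $H_1=k\kappa\alpha_f^2/2=n(f\alpha_f)^2/(2t^2)$. Then $\log n\ll H_1=O(n/t^2)$. For small fixed $\epsilon>0$, choose $m_\pm=o(n)$ with $h(m_\pm)\sim(1\pm\epsilon)H_1$. These satisfy $m_\pm\to\infty$ and $\nu m_\pm^{1/2}=o(k)$.

Let $y_{(m)}$ be the $m$th largest $|Y_i|$. A chi-square union bound and the relation $y_{(m_\pm)}^2\sim2\log(n/m_\pm)$ give
$$\max_{|I|=m_\pm}\|\mathbf Y_I\|^2=\{2+o(1)\}h(m_\pm).$$
By Lemma 2, $|n\mathcal D_i^{1/2}-|Y_i||\le\delta_n$ for all $i$, where $\delta_n=Cn^{-1/2}\log n$. Thus $I_{m_+}$ attains this maximum to first order. Lemma 2 and $\Psi(f\alpha_f)=f$ now give a constant $c_\epsilon>0$ such that
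$$\max_{|I|\le m_-}\hat N_I\le(1-c_\epsilon)k,\qquad\hat N_{I_{m_+}}\ge(1+c_\epsilon)k.\tag{A.7}$$

To pass from $\hat N$ to $N$, note that $I_m$ contains every $i$ with $|Y_i|>y_{(m)}+2\delta_n$, and no $i$ with $|Y_i|<y_{(m)}-2\delta_n$. Let $\mathcal A_m$ consist of all groups of size $m$ with these two properties. This family depends only on the responses.

Apply Lemma 1 to $\mathbf Y$, over intervals and tails with endpoints on a grid of mesh $n^{-1}$. The normal hazard rate is $O\{(\log n)^{1/2}\}$ on the range of the data, so the number of undecided indices is $O\{m\delta_n(\log n)^{1/2}+\log n\}$. Hence $\log|\mathcal A_m|=o(\nu m^{1/2})$. Theorem 1 and (A.7) give $m_-<m^{\rm HIM}\le m_+$, which proves part 1.

If $\kappa\to0$, then $h(m_-)=o(k)$. Theorem 1 applied to all groups, together with (A.7), gives $m^*>m_-$. Since $m_-/m_+\to(1-\epsilon)/(1+\epsilon)$, part 2 follows. ∎

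### A.6. Proof of Theorem 2, part 3

Put $H=k\mathcal H(\kappa,f)$ and $w=f/t$. We consider groups of size at most $m_0$, where $m_0=o(n)$ and $h(m_0)\sim2H$. Since $nw^2=k\kappa$, and $H\asymp k\kappa^{1/2}$ by (A.4),
$$H\le Cnw^2,\qquad H(k+H)\le Cnw^2k.\tag{A.8}$$
We will use a large fixed $L$ and a small fixed $\delta$, with $L/\delta$ an integer. Constants depend on $L$ only when so marked, and never on $\delta$.

*Step 1. Distances from the cutoff.* Let $\xi_j=T_j/\Gamma_{jj}^{1/2}$, and let $\tau$ be the $(d+1)$th largest $|\xi_j|$. Define
$$x_j=\frac{|\xi_j|-\tau}w,\qquad\Delta_j^I=\frac{\operatorname{sgn}(\xi_j)(\mathbf E^\top\mathbf v_I)_j}{w\Gamma_{jj}^{1/2}} .$$
Apply Lemma 1 and (F1) to the counts of $|\xi_j|$ in intervals and tails with endpoints in $n^{-2}\mathbb Z\cap[0,n]$. As $k\gg\log n$, this gives $\tau=t+o(1/t)$ and
$$\#\{j:x_j\in B\}=k\{\mu_f(B)+o(1)\},\qquad\#\{j:|x_j|\le u\}\le Cke^{2u},\tag{A.9}$$
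for each fixed bounded interval $B$ and all $u\ge1$.

The assumption on $k$ gives $w\gg n^{-1/2}\log n$, and (A.8) gives $m_0/n=o(w^2)=o(w/t)$. Hence Lemma 2(c) implies
$$|U_j^{(I)}|=\{1+o(w/t)\}\,|\tau+w(x_j+\Delta_j^I)|\tag{A.10}$$
for all but $\log n$ indices, and for all indices when $I=\emptyset$. In particular, $\hat M$ and $\{j:x_j>0\}$ differ only at indices with $x_j=o(1)$. There are $o(k)$ of these.

*Step 2. Few variables move far.* Condition on $(\mathbf Y,\mathbf T)$. Each $\Delta_j^I$ is centered normal with variance $\|\mathbf v_I\|^2/w^2\le CH/(nw^2)\le C$. Consider
$$F_I=\Big\{\sum_j(|\Delta_j^I|-|x_j|/4)_+^2\Big\}^{1/2}.$$
Its second moment is at most $C\sum_je^{-cx_j^2}\le Ck$, by (A.9). It is a $C\{H/(nw^2)\}^{1/2}$-Lipschitz function of a standard normal vector. Concentration, a union bound over $e^{CH}$ groups, and (A.8) give $F_I^2\le Ck$ for all $I$. Consequently,
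$$\#\{j:|\Delta_j^I|>\max(|x_j|,u)/2\}\le Ck/u^2\qquad\text{for all }u\ge1.\tag{A.11}$$

*Step 3. Reduction to independent coordinates.* For $l\ne j$, the conditional density of $\xi_l$ given $\xi_j$ and $\mathbf Y$ is bounded. By (F1) and the bounded row sums of $\boldsymbol\Gamma$, the sum
$$\sum_{j\ne l}|\Gamma_{jl}|\,1\big\{|\ell(\xi_j)|\le L+1,\ \big||\xi_l|-|\xi_j|\big|\le2Lw\big\}$$
has conditional expectation at most $C_Ldw=C_Lk/t$. It includes every pair in the window $\{j:|x_j|\le L\}$.

Remove from the window each $j$ whose off-diagonal absolute row sum within the window exceeds $t^{-1/2}$. Only $o(k)$ indices are removed. The remaining set $J$ depends only on $\mathbf T$, and $|J|\le C_Lk$.

Let $S'$ and $\mathbf E'$ be independent copies of $S$ and $\mathbf E$, and let $\mathbf P$ project onto the span of $\mathbf 1$ and $\mathbf Y$. Put
$$\mathbf Y^*=\bar Y\mathbf 1+(S'/S)^{1/2}\tilde{\mathbf Y},\qquad\mathbf E^*=(\mathbf I-\mathbf P)\mathbf E+\mathbf P\mathbf E'.$$
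Then $\mathbf T$, $\mathbf Y^*$ and $\mathbf E^*$ are mutually independent, and $(\mathbf Y^*,\mathbf E^*)$ has the law of $(\mathbf Y,\mathbf E)$. Moreover, $\mathbf v_I$ is unchanged when $\mathbf Y$ is replaced by $\mathbf Y^*$, and $\mathbf E^{*\top}\mathbf v_I=\mathbf E^\top\mathbf v_I$.

Given $\mathbf T$, let $\boldsymbol\Omega$ be the covariance matrix of the vector $(\operatorname{sgn}(\xi_j)E_{ij}^*/\Gamma_{jj}^{1/2})_{j\in J}$. Let $\mathbf G_i$ be this vector multiplied by $-\boldsymbol\Omega^{-1/2}$, and let $\mathbf G$ have rows $\mathbf G_i^\top$. The pairs $(Y_i^*,\mathbf G_i)$ are conditionally i.i.d. standard normal. By the choice of $J$, $\|\boldsymbol\Omega-\mathbf I\|=O(t^{-1/2})$. Also $\Delta_J^I=-\boldsymbol\Omega^{1/2}\mathbf G^\top\mathbf v_I/w$.

A union bound gives $\|\mathbf G^\top\mathbf a\|\le C_L(k+H)^{1/2}\|\mathbf a\|$ for all the vectors $\mathbf a=\mathbf v_I$ and $\mathbf a=\mathbf v_I+n^{-1/2}\mathbf Y_I^*$. With Lemma 2(a) and (A.8), this yields
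$$\|\Delta_J^I-\chi^I\|=o(k^{1/2}),\qquad\text{where }\chi^I=(k\kappa)^{-1/2}\sum_{i\in I}Y_i^*\mathbf G_i .\tag{A.12}$$

*Step 4. A sufficient and a necessary condition.* Let $A(b,\delta,s)$ be the set of $\chi\in\mathbb R^J$ for which both
$$\#\{j:x_j>0,\ x_j+\chi_j\le b+\delta\}\qquad\text{and}\qquad\#\{j:x_j\le0,\ x_j+\chi_j>b-\delta\}$$
are at least $sk$. Since $\tau/w\to\infty$, (A.11) shows that $\tau+w(x_j+\Delta_j^I)>0$ for all but $o(k)$ indices in $J$. By (A.12), $|\Delta_j^I-\chi_j^I|\le\delta/4$ for all but $o(k)$ of them.

Combining these facts with (A.10), and with (F2) at level $\tau+wb$, gives the following for bounded $b$ and fixed $\eta>0$:
$$\operatorname{dist}\{\chi^I,A(b,-\delta,1+\eta)\}=o(k^{1/2})\quad\Longrightarrow\quad N_I\ge k.\tag{A.13}$$

Conversely, suppose that $N_I\ge k$, and write the $(d+1)$th largest $|U_j^{(I)}|$ as $\tau+wb$. If $|b|>u+1$ for a fixed $u$, then among either the entering or the leaving variables there are $k-o(k)$ with $|\Delta_j^I|\ge|x_j|+u$. Thus (A.11) forces $|b|\le C$.

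For large $L$, apart from $o(k)$ exceptions, an entering or leaving variable with $|x_j|>L$ must then have $|\Delta_j^I|>|x_j|/2$. By (A.11), there are at most $Ck/L^2$ of these. Put $\eta=C_1/L^2$, with $C_1$ a large constant. Rounding $b$, we obtain
$$N_I\ge k\quad\Longrightarrow\quad\chi^I\in A_+:=\bigcup_{b\in\delta\mathbb Z,\ |b|\le C}A(b,\delta,1-\eta).\tag{A.14}$$

*Step 5. The cost of the target sets.* With $Q=k\kappa\alpha^2$,
$$\mathcal I\{(k\kappa)^{1/2}A\}=\inf_{\alpha>0}\{k\kappa\alpha^2/2-\log P(\alpha\mathbf Z\in A)\}.$$
Values $\alpha>\alpha_f$ already cost more than $H$, so we consider $\alpha\le\alpha_f$. We need two observations, both for bounded $b$.

First, divide $(-L,L]$ into cells of length $\delta$. Say that $j$ *crosses* if it is included in one of the two counts defining $A(b,\pm\delta,s)$. The *type* of $\chi$ is the step function $q$ giving the proportion of crossing indices in each cell. There are polynomially many types in $k$.

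For $\chi=\alpha\mathbf Z$, the crossings are independent. Since $|(\log\Phi)'(u)|\le1+|u|$, the log probabilities of crossing and of not crossing differ from $\log q_{\alpha,b}(x)$ and $\log\{1-q_{\alpha,b}(x)\}$ by at most $C_L\delta/\alpha^2$, for any $x$ in the same cell. Stirling's formula and (A.9) therefore give, for large $n$,
$$-k^{-1}\log P(\alpha\mathbf Z\text{ has type }q)=\int_{-L}^L\operatorname{kl}(q,q_{\alpha,b})\,d\mu_f+O_L(\delta/\alpha^2).\tag{A.15}$$

Second, a function $q$ with $\mu_f$-mass at least $1-2\eta$ on each of $[-L,0]$ and $[0,L]$ can be modified to have mass at least $1+2\eta$ on each, at an additional cost of $O(\eta/\alpha^2)$ in the integral in (A.15). Indeed, since $f\le1-c$, there is a constant $L_1$ such that $[0,L_1]$ and $[-L_1,0]$ both have measure at least $1+c'$. Let $q_0=1$ on $[-L_1,L_1]$ and $q_0=q_{\alpha,b}$ elsewhere. Its cost is $O(\alpha^{-2})$. Mix $q$ with $q_0$, giving the latter weight $4\eta/c'$, and use the convexity of $\operatorname{kl}$.

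Now consider a type that occurs in $A_+$. It has mass at least $1-2\eta$ on each side. After modification, and extension by $q_{\alpha,b}$ outside $[-L,L]$, it is feasible. Its integral in (A.15) is thus at least $\mathcal J_f(\alpha)-C\eta/\alpha^2$. Sum over the types and the values of $b$, and absorb the errors using (A.4). This gives
$$\mathcal I\{(k\kappa)^{1/2}A_+\}\ge(1-C\eta-C_L\delta)H.\tag{A.16}$$

In the other direction, choose $\alpha\le\alpha_f$, $b$ and a feasible $q$ whose total cost in (2.2) is at most $(1+\eta)\mathcal H(\kappa,f)$. By (A.4), $\alpha^2\le C\kappa^{-1/2}$, and hence $\alpha^2\int\operatorname{kl}(q,q_{\alpha,b})\,d\mu_f\le C$.

Integrating (A.2), with its parameter set to $1/2$, over a half-line shows that $b$ is bounded. Integrating it over $\mathbb R$ then gives $\int qD_b^2\,d\mu_f\le C$. So $q$ has mass $O(L^{-2})$ outside $[-L,L]$, which is at most $\eta$ when $C_1$ is large.

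Modify $q$ as above, average it over each cell, and round it to a type. By convexity and the bounds preceding (A.15), the last two operations add only $O_L(\delta/\alpha^2)$ to the cost. Every vector of this type lies in $A_-:=A(b,-\delta,1+\eta)$. By (A.15) and (A.4),
$$\mathcal I\{(k\kappa)^{1/2}A_-\}\le(1+C\eta+C_L\delta)H.\tag{A.17}$$

*Step 6. Conclusion.* Fix a small $\epsilon>0$. Choose $L$, and then $\delta$, so that the relative errors in (A.16) and (A.17) are below $\epsilon/2$. Take $m_\pm=o(n)$ with $h(m_\pm)\sim(1\pm\epsilon)H$, and apply Proposition 2 conditionally on $\mathbf T$.

Part 1 of that proposition, with (A.14) and (A.16), gives $m^*>m_-$. Part 2, with (A.17), gives a group of size at most $m_+$ for which
$$\operatorname{dist}(\chi^I,A_-)=o_P\big[\{H(|J|+H)/(k\kappa)\}^{1/2}\big]=o_P(k^{1/2}),$$
where the last equality uses (A.8). By (A.13), $m^*\le m_+$. Since $\epsilon$ is arbitrary, $h(m^*)/H\to1$ in probability. ∎

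## References

[1] Auddy, A., Zou, H., Rahnama Rad, K. and Maleki, A. (2023). Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. arXiv:2310.17629.

[2] Broderick, T., Giordano, R. and Meager, R. (2020). An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999.

[3] Cook, R. D. (1977). Detection of influential observation in linear regression. *Technometrics* **19** 15–18.

[4] Cui, H. (2026). Influence diagnostics in high-dimensional M-estimation: Precise asymptotics. arXiv:2607.09250.

[5] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* **70** 849–911.

[6] Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. *Lecture Notes in Control and Information Sciences* **69** 156–163. Springer, Berlin.

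[7] Hu, Y., Hu, P., Zhao, H. and Ma, J. W. (2024). Most influential subset selection: Challenges, promises, and beyond. *Advances in Neural Information Processing Systems* **37**.

[8] Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: Between independence and complete dependence. *Statist. Probab. Lett.* **7** 283–286.

[9] Konrad, L. D. and Kuschnig, N. (2026). Finding most influential sets. arXiv:2606.05919.

[10] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 885–899.

[11] Lin, H., Liu, S., Maleki, A., Mirrokni, V., Shang, C., Woodruff, D. P., Yang, H. and Zhang, W. (2026). On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.

[12] Moitra, A. and Rohatgi, D. (2023). Provably auditing ordinary least squares in low dimensions. *International Conference on Learning Representations*.

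[13] Rajaratnam, B., Roberts, S., Sparks, D. and Yu, H. (2019). Influence diagnostics for high-dimensional lasso regression. *J. Comput. Graph. Statist.* **28** 877–890.

[14] Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* **60** 3265–3278.

[15] Zhang, D., Asgharian, M. and Lindquist, M. A. (2024). Detection of multiple influential observations on model selection. arXiv:2412.02945.

[16] Zhao, J., Leng, C., Li, L. and Wang, H. (2013). High-dimensional influence measure. *Ann. Statist.* **41** 2639–2667.

[17] Zhao, J., Liu, C., Niu, L. and Leng, C. (2019). Multiple influential point detection in high dimensional regression spaces. *J. R. Stat. Soc. Ser. B* **81** 385–408.
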